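\documentclass[journal,onecolumn,draftcls,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,bm,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Cs}{C_{\text{MIMO}}^{\text{sum}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{A Short Proof of an Upper Bound on the Sum Capacity of the Two-Cell Gaussian Downlink with Finite Backhaul Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the upper bound of Yang, Liu, Kang and Shamai on the sum capacity of the Gaussian downlink with two base stations, two users and finite backhaul capacity. The original proof relies on the Csisz\'ar--K\"orner identity, the entropy power inequality and the Geng--Nair converse for the Gaussian MIMO broadcast channel. We replace all three by one explicit choice of the correlation between the receiver noises. After this choice, every term is bounded by the maximum entropy property of the Gaussian distribution, and the only coding theorem needed is the achievability of dirty-paper coding. We prove the bound in the form that the original proof derives, where the strongest constraint applies when the input correlation lies in a specified interval. An example shows that this condition, which the printed statement omits, is necessary.
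\end{abstract}

\section{Introduction}
In downlink multicell processing, a central processor serves mobile users through base stations, which it reaches over backhaul links. With unlimited backhaul, the network is a MIMO broadcast channel. With finite backhaul, correlating the signals of the base stations helps the second hop but uses up rate on the first. Schemes that balance these two effects include compressed dirty-paper coding \cite{Simeone,Park}, reverse compute-and-forward \cite{Hong} and the transmission of correlated codewords \cite{LiuKang}.

For a single user, the network is the multiple access diamond channel. Kang, Liu and Chong \cite{Kang} improved on its cut-set bound by introducing a noisy copy of the channel output, an idea that goes back to Ozarow \cite{Ozarow}. Saeedi Bidokhti and Kramer \cite{BK1,BK2} evaluated such a bound by maximum entropy alone, and explained the choice of the added noise through a Markov chain. For two users, Yang, Liu, Kang and Shamai \cite{Yang} obtained a bound of the same shape in terms of the sum capacity of the MIMO broadcast channel. They later extended their approach to the capacity region \cite{YangJ}, which we do not treat here. The second user is what makes the proof in \cite{Yang} long. It produces a difference of two $n$-letter mutual informations, which is single-letterized by an identity from \cite{CK} and then bounded by the Gaussian extremality theorem of Geng and Nair \cite{GN}. That proof also uses the entropy power inequality, and it carries out a degraded broadcast channel converse for the two cross cuts.

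In this paper, we prove the same bound without any of these tools. The idea is to merge the two users into one receiver \emph{before} bounding the correlation of the inputs, so that the difference above never appears. Merging receivers under a least favorable noise correlation is due to Sato \cite{Sato}, and is known to give the sum capacity of the Gaussian MIMO broadcast channel \cite{CS,VT,VJG,YC}. We do not invoke that theorem. Instead, we find a suitable noise correlation by solving one $2\times2$ linear system, in a variant of a calculation that Khisti and Wornell \cite{KW} made for the wiretap channel. The single-user argument of \cite{Kang,BK1} then goes through, and we include it in full. Thus the ingredients have earlier sources, and our contribution is to show that together they give the bound of \cite{Yang} by a short and elementary argument.

\section{System Model}
We use the 2-user Gaussian multiple access diamond channel of \cite{Yang}. The source holds independent messages $W_1$ and $W_2$, where $W_k$ is uniform on $\{1,\dots,2^{nR_k}\}$. It maps them to two indices and delivers the $k$-th index, which takes at most $2^{nC_k}$ values, to Relay $k$. Relay $k$ maps its index to a codeword $X_k^n\in\mathbb{R}^n$ with $\frac1n\sum_{i=1}^nX_{ki}^2\le P_k$, where $P_k>0$. The destinations observe
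\begin{align}
Y_1=X_1+aX_2+U_1,\qquad Y_2=bX_1+X_2+U_2, \label{channel}
\end{align}
where $a,b\in\mathbb{R}$. The noises $U_1,U_2$ are independent standard Gaussian random variables, i.i.d.\ over time and independent of the messages. Destination $k$ estimates $W_k$ from $Y_k^n$. The pair $(R_1,R_2)$ is achievable if, for some sequence of codes, the probability $\epsilon_n$ that at least one estimate is wrong tends to zero.

We write $\bX=[X_1\ X_2]^T$, $\bY=[Y_1\ Y_2]^T$, $\bg_1=[1\ a]^T$ and $\bg_2=[b\ 1]^T$, so that $Y_k=\bg_k^T\bX+U_k$. Logarithms are to base 2.

\section{The Upper Bound on the Sum Capacity}
For $\rho\in[-1,1]$, let $\Cs(\rho)$ be the sum capacity of the broadcast channel (\ref{channel}) when one transmitter controls both inputs, subject to the average covariance constraint
\begin{align}
E[\bX\bX^T]\preceq\bK(\rho)\triangleq\begin{bmatrix}P_1&\rho\sqrt{P_1P_2}\\ \rho\sqrt{P_1P_2}&P_2\end{bmatrix}.\nonumber
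\end{align}
All that we use about $\Cs$ is the achievability of dirty-paper coding \cite{Costa,CS,WSS}: for every matrix $\bK_1$ with $\mathbf{0}\preceq\bK_1\preceq\bK(\rho)$,
\begin{align}
\Cs(\rho)\ge\frac12\log\left(1+\bg_1^T\bK_1\bg_1\right)+\frac12\log\frac{1+\bg_2^T\bK(\rho)\bg_2}{1+\bg_2^T\bK_1\bg_2}. \label{DPC}
\end{align}

Following \cite{Yang}, put
\begin{align}
f_A(\rho)&\triangleq C_1+\frac12\log\left(1+\max\{a^2,1\}(1-\rho^2)P_2\right),\nonumber\\
f_B(\rho)&\triangleq C_2+\frac12\log\left(1+\max\{b^2,1\}(1-\rho^2)P_1\right),\nonumber\\
f_C(\rho)&\triangleq C_1+C_2-\frac12\log\frac1{1-\rho^2}.\nonumber
\end{align}
For $x=a,b$, let $\mathcal{A}_x$ be the closed interval with endpoints $0$ and
\begin{align}
\rho_x\triangleq\sgn(x)\left(\sqrt{1+\frac1{4x^2P_1P_2}}-\sqrt{\frac1{4x^2P_1P_2}}\right),\nonumber
\end{align}
where $\rho_x\triangleq0$ if $x=0$.

\begin{Theo}\label{main}
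If $(R_1,R_2)$ is achievable for the 2-user Gaussian multiple access diamond channel, then there is a $\rho\in[-1,1]$ such that
\begin{align}
R_1+R_2\le F(\rho)\triangleq\min\left\{f_A(\rho),f_B(\rho),f_C(0),\Cs(\rho)\right\}, \label{T1}
\end{align}
and such that, if $\rho\in\mathcal{A}_a\cup\mathcal{A}_b$, also
\begin{align}
R_1+R_2\le G(\rho)\triangleq\frac12\left(f_C(\rho)+\Cs(\rho)\right). \label{T2}
\end{align}
\end{Theo}
\begin{IEEEproof}
See Appendix \ref{app}.
\end{IEEEproof}

Theorem \ref{main} is the full conclusion of the proof of \cite[Theorem 1]{Yang}, namely (31) and (68) there. All our references to \cite{Yang} are to its arXiv version. Eliminating $\rho$ gives $R_1+R_2\le\sup_{\rho\in[-1,1]}F(\rho)$, which is \cite[(4)]{Yang}, and
\begin{align}
R_1+R_2\le\max\left\{\sup_{\rho\in\mathcal{A}}\min\{F(\rho),G(\rho)\},\ \sup_{\rho\in[-1,1]\setminus\mathcal{A}}F(\rho)\right\} \label{maxform}
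\end{align}
for $\mathcal{A}=\mathcal{A}_a$, for $\mathcal{A}=\mathcal{A}_b$, and for their union.

The printed inequality \cite[(5)]{Yang} shows only the first entry of the maximum in (\ref{maxform}). It has to be read as applying when the correlation of the code lies in $\mathcal{A}_x$, which is how the discussion and the proof in \cite{Yang} treat it. Without that condition it is false, as the next section shows.

\section{A Numerical Example}
Take $a=b=1$, $P_1=P_2=1$ and $C_1=C_2=2$. The source can give $W_1$ to both relays and let them send the same codeword. Then $Y_1=2X_1+U_1$, so every sum rate below $\frac12\log5\approx1.161$ is achievable.

On the other hand, the two destinations are statistically identical, so $\Cs(\rho)=\frac12\log(3+2\rho)$. Since $\mathcal{A}_a=\mathcal{A}_b=[0,(\sqrt5-1)/2]$, the first entry of the maximum in (\ref{maxform}) is at most $\frac12\log(2+\sqrt5)\approx1.041$. Hence the second entry cannot be dropped.

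\section{Conclusion}
We have given an elementary proof of the bound of \cite{Yang} on the sum capacity of the 2-user Gaussian multiple access diamond channel. Once the receiver noises are suitably correlated, the converse for a single cooperating receiver already gives the strongest constraint of the bound. No converse theorem for broadcast channels is needed.

\appendices
\section{Proof of Theorem \ref{main}}\label{app}
Fix a sequence of codes with $\epsilon_n\to0$, and let $R=R_1+R_2$. By the power constraints,
\begin{align}
\rho_n\triangleq\frac{\sum_{i=1}^nE[X_{1i}X_{2i}]}{n\sqrt{P_1P_2}}\in[-1,1]
\quad\text{and}\quad
\frac1n\sum_{i=1}^nE[\bX_i\bX_i^T]\preceq\bK(\rho_n), \label{cov}
\end{align}
since the two matrices differ by a nonnegative diagonal matrix. Pass to a subsequence along which $\rho_n$ converges. Its limit is the $\rho$ of the theorem. A tilde marks the single-letter random variables obtained when the input is $\tilde\bX\sim\mathcal{N}(\mathbf{0},\bK(\rho))$.

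We need two lemmas. The first is the conditional maximum entropy bound \cite{Thomas}, written for blocks.

\begin{Lem}\label{maxent}
Let $A=\bm\alpha^T\bX+N_A$ and $B=\bm\beta^T\bX+N_B$ for fixed $\bm\alpha,\bm\beta\in\mathbb{R}^2$. Suppose that $(N_A,N_B)$ is zero-mean jointly Gaussian, i.i.d.\ over time and independent of the input, with $\Var(N_A|N_B)>0$. The noise $N_B$ may be zero. Then
\begin{align}
I(\bX^n;A^n|B^n)\le nI(\tilde\bX;\tilde A|\tilde B)+o(n).\nonumber
\end{align}
\end{Lem}
\begin{IEEEproof}
Choose $\theta$ so that $\tilde A-\theta\tilde B$ is independent of $\tilde B$, and let $\sigma^2>0$ be its variance. By (\ref{cov}), $\frac1n\sum_iE[(A_i-\theta B_i)^2]\le\sigma^2+o(1)$. Since i.i.d.\ Gaussian variables maximize entropy for a given average power,
\begin{align}
h(A^n|B^n)\le h(A^n-\theta B^n)\le\frac n2\log(2\pi e\sigma^2)+o(n)=nh(\tilde A|\tilde B)+o(n).\nonumber
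\end{align}
Now subtract $h(A^n|B^n,\bX^n)=nh(N_A|N_B)=nh(\tilde A|\tilde B,\tilde\bX)$.
\end{IEEEproof}

The second lemma chooses the noise correlation.

\begin{Lem}\label{noise}
For every $\delta>0$ there is an $r\in(-1,1)$ with the following property. If $U_1,U_2$ in (\ref{channel}) are made jointly Gaussian with the same marginals and $E[U_1U_2]=r$, then
\begin{align}
I(\tilde\bX;\tilde\bY)\le\Cs(\rho)+\delta.\nonumber
\end{align}
\end{Lem}
\begin{IEEEproof}
Let $\bS$ be the positive semidefinite square root of $\bK(\rho)$, and let $\bv_k=\bS\bg_k$. Define $\lambda$ by
\begin{align}
\Cs(\rho)+\delta=\frac12\log\left(1+\|\bv_2\|^2\right)+\frac12\log\lambda.\nonumber
\end{align}
The first term on the right is $I(\tilde\bX;\tilde Y_2)$ for every $r$. It therefore suffices to find $r$ with $I(\tilde\bX;\tilde Y_1|\tilde Y_2)\le\frac12\log\lambda$.

Taking $\bK_1=\mathbf{0}$ in (\ref{DPC}) gives $\lambda>1$. Taking $\bK_1=\bS\bu\bu^T\bS$ for a unit vector $\bu$ gives $1+(\bv_1^T\bu)^2\le\lambda\left(1+(\bv_2^T\bu)^2\right)$, that is,
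\begin{align}
(\bv_1^T\bu)^2\le\bu^T\bM\bu,\qquad\text{where }\bM\triangleq(\lambda-1)\mathbf{I}+\lambda\bv_2\bv_2^T\succ\mathbf{0}. \label{quad}
\end{align}
By homogeneity, (\ref{quad}) holds for all $\bu\in\mathbb{R}^2$. We choose
\begin{align}
\bu=\bM^{-1}\bv_1,\qquad r=\bv_2^T\bu.\nonumber
\end{align}
The left side of (\ref{quad}) is then $(\bu^T\bM\bu)^2$, so
\begin{align}
(\lambda-1)\|\bu\|^2+\lambda r^2=\bu^T\bM\bu\le1. \label{ellipse}
\end{align}
In particular, $r^2\le1/\lambda<1$. The equation $\bM\bu=\bv_1$ reads $\bv_1-\lambda r\bv_2=(\lambda-1)\bu$. Hence, by (\ref{ellipse}),
\begin{align}
E\big[(\tilde Y_1-\lambda r\tilde Y_2)^2\big]&=(\lambda-1)^2\|\bu\|^2+E\big[(U_1-\lambda rU_2)^2\big]\nonumber\\
&\le(\lambda-1)(1-\lambda r^2)+1-2\lambda r^2+\lambda^2r^2=\lambda(1-r^2).\nonumber
\end{align}
Since $\Var(U_1|U_2)=1-r^2$, we conclude that $I(\tilde\bX;\tilde Y_1|\tilde Y_2)\le h(\tilde Y_1-\lambda r\tilde Y_2)-h(U_1|U_2)\le\frac12\log\lambda$.
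\end{IEEEproof}

Fix $\delta>0$, and from now on let the noises have the correlation $r$ of Lemma \ref{noise}. Neither destination's error probability changes, so the probability that at least one of them errs is at most $2\epsilon_n$. We prove the constraints in three steps.

\begin{enumerate}
\item \emph{The bounds $f_A(\rho)$ and $f_B(\rho)$.}

Let $V^n$ be i.i.d.\ standard Gaussian and independent of everything else. If $|b|\le1$, put $k=1$. Then
\begin{align}
b(Y_1^n-aX_2^n)+X_2^n+\sqrt{1-b^2}\,V^n\nonumber
\end{align}
has the same distribution as $Y_2^n$ given the messages. If $|b|>1$, put $k=2$. Then
\begin{align}
b^{-1}(Y_2^n-X_2^n)+aX_2^n+\sqrt{1-b^{-2}}\,V^n\nonumber
\end{align}
has the same distribution as $Y_1^n$ given the messages. In either case, an observer of $(X_2^n,Y_k^n)$ can run both decoders, with error probability at most $2\epsilon_n$. Fano's inequality and Lemma \ref{maxent} give
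\begin{align}
nR&\le H(X_2^n)+I(\bX^n;Y_k^n|X_2^n)+o(n)\nonumber\\
&\le nC_2+nI(\tilde\bX;\tilde Y_k|\tilde X_2)+o(n)=nf_B(\rho)+o(n),\nonumber
\end{align}
where the equality uses $\Var(\tilde X_1|\tilde X_2)=(1-\rho^2)P_1$. Thus $R\le f_B(\rho)$, and symmetrically $R\le f_A(\rho)$.

\item \emph{The bounds $f_C(0)$ and $\Cs(\rho)$.}

By Fano's inequality,
\begin{align}
nR\le I(\bX^n;\bY^n)+o(n). \label{hop2}
\end{align}
Since $I(\bX^n;\bY^n)\le H(X_1^n,X_2^n)$ and $H(X_k^n)\le nC_k$, this implies
\begin{align}
nR\le n(C_1+C_2)-I(X_1^n;X_2^n)+o(n), \label{hop1}
\end{align}
and so $R\le f_C(0)$. Next, write $I(\bX^n;\bY^n)=I(\bX^n;Y_2^n)+I(\bX^n;Y_1^n|Y_2^n)$ in (\ref{hop2}), and apply Lemma \ref{maxent} to both terms, with $B=0$ for the first. By Lemma \ref{noise}, we get $R\le I(\tilde\bX;\tilde\bY)\le\Cs(\rho)+\delta$. Since $\rho$ does not depend on $\delta$, letting $\delta\to0$ completes the proof of (\ref{T1}).

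\item \emph{The bound $G(\rho)$.}

For $\rho=0$, (\ref{T2}) is the average of the two bounds of Step 2. Suppose that $\rho\in\mathcal{A}_b\setminus\{0\}$, so that $0<|\rho|<1$. As in \cite{Kang,BK1,Yang}, let $Z=Y_2+U_3$, where $U_3\sim\mathcal{N}(0,N)$ is i.i.d.\ over time and independent of everything else, and
\begin{align}
1+N=b\sqrt{P_1P_2}\left(\frac1\rho-\rho\right). \label{N}
\end{align}
Here $N\ge0$, because $\rho$ has the sign of $b$, and the right side of (\ref{N}) decreases in $|\rho|$ and equals $1$ at $\rho=\rho_b$. In the exponent of the joint density of $(\tilde X_1,\tilde X_2,\tilde Z)$, the coefficient of $x_1x_2$ is
\begin{align}
\frac{\rho}{(1-\rho^2)\sqrt{P_1P_2}}-\frac b{1+N}=0.\nonumber
\end{align}
The density therefore factors, and $I(\tilde X_1;\tilde X_2|\tilde Z)=0$.

The Markov chain $\bX\to Y_2\to Z$ and the chain rule give
\begin{align}
I(\bX;\bY)&=I(\bX;Y_1|Y_2)+I(\bX;Y_2|Z)+I(\bX;Z|X_1)+I(X_1;Z),\nonumber\\
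I(X_1;Z)&=I(X_1;X_2)+I(\bX;Z|X_2)-I(X_1;X_2|Z),\nonumber
\end{align}
where the second line expands $I(X_1;X_2,Z)$ in two ways. Hence
\begin{align}
I(\bX;\bY)-I(X_1;X_2)&=I(\bX;Y_1|Y_2)+I(\bX;Y_2|Z)\nonumber\\
&\quad+I(\bX;Z|X_1)+I(\bX;Z|X_2)-I(X_1;X_2|Z). \label{identity}
\end{align}
This identity holds, with all terms finite, both for the $n$-letter variables of the code and for the Gaussian variables. Lemma \ref{maxent} bounds each of the first four terms on the right by its Gaussian value. (If $N=0$, the second term is zero in both cases and needs no bound.) The subtracted term is nonnegative for the code and zero for the Gaussian input. Therefore
\begin{align}
I(\bX^n;\bY^n)-I(X_1^n;X_2^n)\le n\left[I(\tilde\bX;\tilde\bY)-I(\tilde X_1;\tilde X_2)\right]+o(n). \label{compare}
\end{align}
Adding (\ref{hop2}) and (\ref{hop1}), and then using (\ref{compare}) and Lemma \ref{noise}, we obtain
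\begin{align}
2R\le C_1+C_2-\frac12\log\frac1{1-\rho^2}+\Cs(\rho)+\delta.\nonumber
\end{align}
Letting $\delta\to0$ gives (\ref{T2}). For $\rho\in\mathcal{A}_a\setminus\{0\}$, repeat this step with $Y_1$ and $Y_2$ interchanged and with $a$ in place of $b$.
\end{enumerate}
This completes the proof of Theorem \ref{main}.

\end{document}
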